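\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\osp}{\omega_{\rm sp}}
\newcommand{\df}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal damping need not exist for classical and weakly degenerate wave equations}
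\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the exponential decay rate of the Dirichlet wave equation with diffusion matrix $\diag(1,\dots,1,x_N^\alpha)$ over all dampings $H\le V\le K$ of mean $\beta$. This class is convex and weak-star compact. We prove that for every $N\ge2$ and $0\le\alpha<1$ there are a smooth bounded domain and a nonempty open set of parameters $0<H<\beta<K$ for which no optimal damping exists. Examples arise by removing two suitable, arbitrarily small holes from any bounded domain whose first eigenfunction has a strict nondegenerate global maximum. For the classical wave equation this includes every bounded convex domain. In these examples all maximizing sequences converge in $L^1$ to one bang-bang damping. It is the unique maximizer of the spectral gap, but its decay rate is strictly below the optimal value.

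\medskip
\noindent\textbf{Keywords:} Damped wave equation; Optimal decay rate; Nonexistence; Spectral abscissa; Hyperbolic periodic ray

\medskip
\noindent\textbf{AMS subject classifications (2020):} 35L05, 35L80, 35P20, 49J20, 93D23.
\end{abstract}

\section{Introduction}

This paper concerns the damped wave equation
\begin{equation}\label{wave}
\begin{cases}
\partial_{tt}\varphi-\Div(A\nabla\varphi)+V(x)\partial_t\varphi=0,&\text{in }\Omega\times(0,+\infty),\\
\varphi=0,&\text{on }\partial\Omega\times(0,+\infty),
\end{cases}
\end{equation}
in a bounded domain $\Omega\subset\R^N_+$, where $N\ge2$ and
\[
A=\diag(1,\dots,1,w),\qquad w=x_N^\alpha,\qquad\alpha\in[0,1).
\]
For $\alpha=0$ this is the classical wave equation. For $\alpha>0$ it degenerates weakly where $\partial\Omega$ meets $\{x_N=0\}$. Given $0<H<\beta<K$, the admissible dampings form the class
\[
\cS(H,K;\beta)=\Big\{V\in L^\infty(\Omega)\colon H\le V\le K,\ \int_\Omega V\df x=\beta|\Omega|\Big\}.
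\]
Let $S_V(t)$ be the semigroup of \eqref{wave} in the energy space. Its decay rate is
\begin{equation}\label{rate}
\omega(V)=-\lim_{t\to+\infty}\frac1t\log\|S_V(t)\|=\sup_{t>0}\Big(-\frac1t\log\|S_V(t)\|\Big).
\end{equation}
The spectral gap $\osp(V)$ is the infimum of $-\re\lambda$ over the eigenvalues $\lambda$ of the generator. One always has $\omega(V)\le\osp(V)$. We ask whether the problem
\begin{equation}\label{problem}
\sup_{V\in\cS(H,K;\beta)}\omega(V)
\end{equation}
has a solution.

For a string with damping of bounded variation, $\omega=\osp$ by a theorem of Cox and Zuazua \cite{CZ}, and the optimization of this quantity is studied in \cite{CO,Fr,CC}. Nonexistence and relaxation phenomena are known for related problems in which the unknown is a set \cite{HH,MPP,PTZ}. There the admissible class is not weak-star closed, and passing to its closed convex hull restores existence. In higher dimensions, for smooth geometry and damping, Lebeau \cite{Le} proved that $\omega$ is the smaller of $\osp$ and half the least long-time average of $V$ along rays. He also showed by an example on a surface that $\omega<\osp$ can occur; see \cite{Re,Sc} for related phenomena.

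Problem \eqref{problem} for the degenerate equation was taken up by Gu, Yang, Sun and Zhou \cite{GYSZ}. They prove that optimizers exist for $\|S_V(T)\|$ with $T$ fixed, and for the best rate $\omega_{C_0}(V)$ in the estimate $\|S_V(t)\|\le C_0e^{-\omega t}$ with $C_0$ fixed. Their Lemma~4.1 asserts that $\omega_{C_0}=\omega$, which would give a solution of \eqref{problem}. However, its proof produces a prefactor that depends on the rate and on $V$, so the question is not settled there. They also ask what becomes of bang-bang structure on the infinite horizon.

We show that \eqref{problem} can have no solution, for every $N\ge2$ and $\alpha\in[0,1)$. Start from any bounded domain whose first eigenfunction has a strict nondegenerate global maximum. By Theorem \ref{main}, one can remove two arbitrarily small smooth holes so that, for a nonempty open set of triples $(H,K,\beta)$, the supremum is not attained. Every maximizing sequence then converges in $L^1$ to a bang-bang damping $V^*$, and
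\[
\omega(V^*)<\sup_{\cS(H,K;\beta)}\omega=\max_{\cS(H,K;\beta)}\osp=\osp(V^*).
\]
In particular, $\omega$ is not upper semicontinuous, even for the $L^1$ norm. By Corollary \ref{cor}, the optimizers of \cite{GYSZ} converge to the suboptimal damping $V^*$ as $T\to\infty$ or $C_0\to\infty$. The holes are specially shaped, and $H$ and $K$ are close to the critical value $2\sqrt{\lambda_1}$, where $\lambda_1$ is the first Dirichlet eigenvalue. We make no claim about generic domains. We know of no earlier example of nonexistence for \eqref{problem}.

The mechanism is as follows. Near critical damping, a real eigenvalue forces a nearly optimal damping to be close to $H$ on a small set around the maximum of the first eigenfunction, and close to $K$ elsewhere. The holes act as mirrors that trap a short hyperbolic ray through this point. That ray spoils the decay rate of $V^*$, but it can be damped by changing $V^*$ on a set of arbitrarily small volume. The main task is to show that, uniformly in this change, no other wave decays as slowly. Hyperbolicity alone does not prevent concentration on a closed ray \cite{CP,BC}. We therefore shape the mirrors so that the stable manifold of the ray issues from a family of neutral, fully damped rays. We exploit this with a frequency weight along the stable manifold, in the spirit of the escape functions of \cite{GS,FS}. The exponent of the weight is proportional to $K-H$, which makes the estimate uniform as $K-H\to0$.

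Section \ref{S2} collects preliminary facts. Section \ref{S3} constructs the domain and unfolds the equation between the mirrors. Section \ref{S4} proves the non-concentration estimates, and Section \ref{S5} proves the main theorem.

\section{Preliminaries}\label{S2}

Throughout, a domain is a bounded connected open subset of $\R^N_+$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of complex $L^2$.

\subsection{Energy spaces}

Let $H^1_0(\Omega;w)$ be the completion of $C_0^\infty(\Omega)$ for the norm $\|A^{1/2}\nabla u\|$. It embeds compactly in $L^2(\Omega)$; see \cite[Section 2.1]{GYSZ}, and extend by zero if $\Omega$ is not smooth. The associated positive self-adjoint operator is $\cA=-\Div(A\nabla\cdot)$, and the energy space is $H_0^1(\Omega;w)\times L^2(\Omega)$.

Since $1/w$ is integrable near $0$, the space $H_0^1(\Omega;w)$ embeds in $L^\infty_{x_N}L^2_{x'}$. By the Sobolev inequality in $x'$, it embeds in $L^2_{x_N}L^q_{x'}$ for some $q>2$. Interpolation gives
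\begin{equation}\label{sob}
H_0^1(\Omega;w)\hookrightarrow L^{4-4/q}(\Omega),\qquad 4-4/q>2.
\end{equation}

For a function $W$ on $\R^N$ or on a torus, let $\|W\|_{\mathfrak m}$ be the sum of $\|W\|_\infty$ and the norm of multiplication by $W$ on $H^{1/4}$. This quantity is finite for the indicator of a half-space or a ball \cite{St}. A bi-Lipschitz change of variables alters it by a controlled factor. It is therefore finite for compactly supported functions that are smooth on each side of a smooth hypersurface, up to the hypersurface.

\subsection{Spectrum}

Let $\lambda_1(\Omega)$ be the first eigenvalue of $\cA$, and let $\phi_\Omega>0$ be its normalized eigenfunction. The hypothesis on the maximum is the following.

\medskip
\noindent\textbf{(M)} There is $x_0\in\Omega$ such that $\sup_{\Omega\setminus O}\phi_\Omega<\phi_\Omega(x_0)$ for every neighborhood $O$ of $x_0$, and $\nabla^2\phi_\Omega(x_0)$ is negative definite.

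\begin{lemma}\label{ground}
Let $\Omega_n\subset\Omega$ be domains with $\lambda_1(\Omega_n)\to\lambda_1(\Omega)$, and let $q_n$ be real with $\|q_n\|_\infty\to0$. Let $\phi_n$ be the positive normalized first eigenfunction of $\cA+q_n$ on $\Omega_n$, extended by zero. Then $\phi_n\to\phi_\Omega$ in $L^2$ and $\|(\phi_n-\phi_\Omega)_+\|_\infty\to0$. On any open set contained in all the $\Omega_n$, the convergence holds in $C^1_{\rm loc}$, and in $C^2_{\rm loc}$ if $q_n=0$.
\end{lemma}

\begin{proof}
The $\phi_n$ form a minimizing sequence for the simple eigenvalue $\lambda_1(\Omega)$, so they converge in $L^2$. Interior elliptic estimates give the local statements. By \eqref{sob} and Moser iteration, $\phi_\Omega$ is bounded. Hence $v=\phi_n-\phi_\Omega$ satisfies $\cA v\le Cv_++o(1)$ in $\Omega_n$, with $o(1)$ uniform. Moreover $v_+\in H_0^1(\Omega_n;w)$, since $0\le v_+\le\phi_n$. The same iteration gives $\|v_+\|_\infty\le C\|v_+\|+o(1)$.
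\end{proof}

\begin{remark}\label{examples}
If $\alpha=0$, every convex domain satisfies (M), because $\log\phi_\Omega$ is uniformly concave \cite{AC}. For any $\alpha\in[0,1)$, the cylinder $\{|x'|<1\}\times(0,1)$ satisfies (M). Indeed, its first eigenfunction is the product of that of the ball and a function $g(x_N)$ with $g(0)=g(1)=0$ and $(wg')'<0$. By Lemma \ref{ground}, (M) persists when the edges are slightly rounded. This gives a smooth domain with a flat boundary portion on $\{x_N=0\}$, as in \cite{GYSZ}.
\end{remark}

\subsection{Semigroup and decay rate}

Put $Q_V(\lambda)=\cA+\lambda V+\lambda^2$. The generator of $S_V$ has compact resolvent, and its eigenvalues are the $\lambda$ for which $Q_V(\lambda)$ is not injective.

\begin{lemma}\label{GP}
Let $0\le V\in L^\infty(\Omega)$ and $\tau>0$. Then $\omega(V)>\tau$ if and only if there is $c>0$ such that
\begin{equation}\label{res}
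\|Q_V(\lambda)u\|\ge c(1+|\lambda|)\|u\|\quad\text{for all }u\in D(\cA),\ -\tau\le\re\lambda\le1.
\end{equation}
\end{lemma}

\begin{proof}
The semigroup is contractive. By the Gearhart--Pr\"uss theorem \cite{Pr}, $\omega(V)>\tau$ if and only if the resolvent exists and is bounded in this strip. For $\lambda\neq0$, the resolvent maps $(f,g)$ to $((f+v)/\lambda,v)$, where $v=Q_V(\lambda)^{-1}(\lambda g-\cA f)$. Taking $f=0$ shows that \eqref{res} is necessary. Conversely, \eqref{res}, the energy identity and duality show that $Q_V(\lambda)^{-1}$ has norm $O(1)$ from $L^2$ to $H_0^1(\Omega;w)$ and from the dual of this space to $L^2$. From the dual to $H_0^1(\Omega;w)$ its norm is $O(1+|\lambda|)$. These estimates bound the resolvent.
\end{proof}

\subsection{Quasimodes}

Set $y=x_N^{1-\alpha/2}/(1-\alpha/2)$. The unitary map $u\mapsto x_N^{\alpha/4}u$ transforms $\cA$ into $-\Delta_{x',y}+c_\alpha y^{-2}$. Our constructions take place in a compact subset of $\{y>0\}$, where this potential is bounded. From now on, balls, rays, translations and Hessians refer to the coordinates $(x',y)$. We identify high-frequency functions $u$ with their unitary images. First eigenfunctions and dampings are only rewritten in the new coordinates.

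A \emph{quasimode sequence} consists of $u_n\in D(\cA)$ and $k_n\to+\infty$ with
\[
\|u_n\|=1,\qquad\|(\cA-k_n^2)u_n\|=o(k_n).
\]
We use the following standard facts; see \cite[Chapter 5]{Zw} and, for reflections, \cite{GL,Mi}. A subsequence has a semiclassical measure $\mu$ at scale $1/k_n$, of mass at most $1$, carried by $\Omega\times\mathbb S^{N-1}$. Locally in $\Omega$, both $|u_n|^2$ and $k_n^{-2}|\nabla u_n|^2$ converge weakly to the projection of $\mu$. In $\{y>0\}$, the measure is invariant under the billiard flow along trajectories that meet the boundary only transversally and at smooth points.

The next lemma is a form of the Agmon--H\"ormander estimate \cite{AH}. The idea of controlling concentration at a point by the flux of $\mu$ through it appears in \cite{Ga}.

\begin{lemma}\label{ball}
There is $C_N$, depending only on $N$, such that whenever $\overline B_{2r}(p)\subset\Omega$,
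\[
\limsup_{n\to\infty}\ \sup_{0<d\le r}\frac1d\int_{B_d(p)}|u_n|^2\le\frac{C_N}r\,\mu\big(\overline B_{2r}(p)\times\mathbb S^{N-1}\big).
\]
\end{lemma}

\begin{proof}
Let $v$ be the product of $u_n$ and a standard cutoff for $B_r(p)\subset B_{2r}(p)$. Write $k=k_n$ and $g=(\Delta+k^2)v$. Then $\limsup k^{-2}\|g\|^2\le Cr^{-2}\mu(\overline B_{2r}(p)\times\mathbb S^{N-1})$.

Let $\xi^{(j)}$ be $\xi$ without its $j$th coordinate, and fix $\sqrt{1-1/N}<c<1$. Write $1=\sum_{j=0}^N a_j(\xi)$, where $a_j\in C_0^\infty(\{|\xi^{(j)}|<c\})$ for $j\ge1$ and $a_0$ vanishes near the unit sphere. After Fourier transformation in all variables but the $j$th, $v$ solves an oscillator equation of frequency $(k^2-|\xi^{(j)}|^2)^{1/2}$. This frequency is comparable to $k$ for $|\xi^{(j)}|<ck$. Duhamel's formula and the $L^1$ bound for the kernel of $a_j(D/k)$ show that $a_j(D/k)v$ has squared $L^2$ norm at most $Crk^{-2}\|g\|^2$ on every hyperplane normal to $e_j$. For $a_0(D/k)v$, ellipticity and the trace inequality give the bound $Ck^{-3}\|g\|^2$. Integrating over slabs of width $2d$ proves the lemma.
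\end{proof}

\section{Design of the domain}\label{S3}

Fix a domain $\Omega_0$ satisfying (M), with maximum point $x_0$. Choose $L>0$ with $\overline B_{3L}(x_0)\subset\Omega_0$. Choose $\Gamma>2$ such that $\Gamma^2/4$ exceeds the condition number of $\nabla^2\phi_{\Omega_0}(x_0)$. Then fix
\begin{equation}\label{constants}
C_*=\frac{25C_N}L,\qquad0<\ell<\min\Big\{\frac L2,\frac1{4\Gamma C_*}\Big\}.
\end{equation}

\subsection{Two mirrors}

We place two mirrors at distance $\ell$ below and above a point $p$ near $x_0$. Translate the coordinates so that $p=(0,\ell)$. Let $a>0$ be small, $r_0=a/4$ and $a'=2aL/\ell$. Let $\varrho$ be a smooth radial function on $\R^{N-1}$, positive for $|z_0|<r_0$ and zero elsewhere. For $\e>0$, small in terms of $a$, let $\psi$ be the compactly supported function with $\nabla\psi(z_0)=-\e\varrho(z_0)z_0$. The lines
\[
(x',y)=(z_0,0)+r\Big(\nabla\psi(z_0),\sqrt{1-|\nabla\psi(z_0)|^2}\Big)
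\]
foliate the slab $|y|\le3\ell$. The function $t=\psi(z_0)+r$ solves $|\nabla t|=1$, and these lines are its gradient lines. As in the string construction of a billiard table from a caustic, define $f$ by
\begin{equation}\label{wall}
t(x',f(x'))-t(x',-f(x'))=4\ell.
\end{equation}
By the implicit function theorem, $f$ is smooth and radial, and $f=2\ell+O(\e)$ in every $C^j$. It equals $2\ell$ at $0$ and for $|x'|\ge r_0$.

Choose smooth compact sets $O_1,O_2$, diffeomorphic to closed balls, with
\begin{align*}
\{|x'|\le a,\ y=0\}&\subset\partial O_1,&O_1&\subset\{|x'|\le a+\e,\ -\e\le y\le0\},\\
\{|x'|\le a',\ y=f\}&\subset\partial O_2,&O_2&\subset\{|x'|\le a'+\e,\ f\le y\le f+\e\}.
\end{align*}
Put $\Omega=\Omega_0\setminus(O_1\cup O_2)$. The segment $\{0\}\times[0,2\ell]$ is a periodic ray through $p$.

\begin{lemma}\label{rays}
For fixed $a$ and small $\e$, the following holds. For every unit vector $\xi\ne\pm e_N$, at least one of the two billiard rays leaving $p$ with velocity $\pm\xi$ has only transversal reflections, and does not return to $p$, during the time $(0,L]$.
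\end{lemma}

\begin{proof}
First let $\e=0$, so that the mirrors are flat discs. Put $\varsigma=|\xi'|/|\xi_N|\in[0,\infty]$. If $\varsigma\ell>a$, a ray that is not ascending misses both discs. If $\varsigma\ell\le a$, both rays stay in $|x'|\le a'/2$. The descending one meets the plane $y=0$ only at radii $(4j+1)\ell\varsigma$, and the ascending one only at radii $(4j+3)\ell\varsigma$. At most one of them hits the rim $|x'|=a$. Thus for every $\xi$, vertical or not, one ray avoids both rims. This is stable under small changes of $\xi$ and $\e$. By compactness of the sphere, for small $\e$ one ray has only transversal reflections, on the two inner faces.

The number of these reflections is bounded. Each changes the horizontal velocity by $O(|\nabla f|)=O(\e|x'|)$. The horizontal position at time $\tau\le L$ is therefore $\tau\xi'+O(\e|\xi'|)$, which is nonzero for $\tau\ge\ell/2$. Before time $\ell/2$ the ray is straight.
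\end{proof}

\begin{lemma}\label{place}
For all small $a$, and then all small $\e$, one can choose $p\in\overline B_{\ell/4}(x_0)$ so that $\Omega$ satisfies \textup{(M)} with maximum point $p$, and $\nabla^2\phi_\Omega(p)$ has condition number less than $\Gamma^2/4$.
\end{lemma}

\begin{proof}
Points have zero capacity for $N\ge2$. Hence $\lambda_1(\Omega)\to\lambda_1(\Omega_0)$ as $a\to0$, uniformly in $p$ and small $\e$. The holes avoid $B_{\ell/2}(x_0)$. By Lemma \ref{ground}, for small $a$ the domain $\Omega$ satisfies (M), with the required condition number, at some point $M(p)\in B_{\ell/4}(x_0)$. Now fix the shapes of the holes. Their translation is a smooth deformation of the domain, so $M(p)$ depends continuously on $p$. Brouwer's theorem gives a point with $M(p)=p$.
\end{proof}

The domain $\Omega$ is now fixed. We write $B_d=B_d(p)$ and $\lambda_1=\lambda_1(\Omega)$.

\subsection{Unfolding the equation}

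Let $\mathcal G=\{|y|\le f(x')\}$. We glue its two walls by identifying $(x',f)$ with $(x',-f)$. If the line labelled $z_0$ passes through $(x',f)$, let $F(z_0)$ be the label of the line through $(x',-f)$. For suitable $r_\pm>0$,
\[
x'=\big(1-\e r_+\varrho(z_0)\big)z_0=\big(1+\e r_-\varrho(F(z_0))\big)F(z_0).
\]
Thus $F$ is a radial diffeomorphism close to the identity, and it is the identity for $|z_0|\ge r_0$. It satisfies $|F(z_0)|<|z_0|$ for $0<|z_0|<r_0$, and $F'(0)$ is a multiple of the identity with factor in $(0,1)$.

By \eqref{wall}, the glued space is the quotient of $\R_t\times\R^{N-1}_{z_0}$ by $(t,z_0)\mapsto(t-4\ell,F(z_0))$. We give it this smooth structure. In $\mathcal G$ the Euclidean metric has the form $\mathrm dt^2+\sum\tilde g_{ij}\,\mathrm dz_0^i\,\mathrm dz_0^j$. The walls are graphs over $z_0$, and the gluing preserves both their induced metric and $\mathrm dt$. It therefore preserves the second summand. So the metric is continuous across the seam and smooth on either side, and hence Lipschitz.

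Choose a smooth nondecreasing $\vartheta\colon[0,4\ell]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $4\ell$. Put $F_t=\mathrm{id}+\vartheta(t)(F-\mathrm{id})$, extended by $F_{t+4\ell}=F_t\circ F$. In the coordinates $t$ and $z=F_t(z_0)$, the glued space is $(\R/4\ell\mathbb Z)\times\R^{N-1}$. Its metric is Euclidean for $|z|\ge r_0$. We compactify the $z$ variables with period $4a$, and call the resulting torus $\T$. Derivatives, Fourier multipliers and norms on $\T$ refer to the coordinates $(t,z)$.

The gradient of $t$ for the glued metric is the smooth field
\[
Z=\partial_t+Y(t,z)\cdot\nabla_z,\qquad Y(t,F_t(z_0))=\partial_tF_t(z_0).
\]
Put $\gamma=\{z=0\}$ and $\cK=\gamma\cup\{|z|\ge r_0\}$. Then
\begin{equation}\label{Y}
Y=0\ \text{on }\cK,\qquad\nabla Y=0\ \text{for }|z|\ge r_0,\qquad\nabla_zY(t,0)=-\Lambda(t)I,
\end{equation}
where $\Lambda\ge0$ has mean $\overline\Lambda>0$. Outside $\cK$, the flow of $Z$ strictly decreases $|z|$ over one period. Average over one period of the flow a smooth function equal to $|z|^2$ for $|z|\le r_0$. This gives $\Theta\in C^\infty(\T)$ with
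\begin{equation}\label{lyap}
Z\Theta=0\ \text{on }\cK,\qquad Z\Theta<0\ \text{outside }\cK.
\end{equation}

Let $g^{ij}$ and $J$ be the inverse metric and the volume density in the coordinates $(t,z)$. Define
\[
X=Z+\tfrac12\Div_zY,\qquad P=-\tfrac12\sum\partial_ig^{ij}\partial_j.
\]
On $L^2(\T)$, $X$ is skew-symmetric and $P$ is symmetric. Given a large $k$, let $1/h$ be a point of $\frac\pi{2\ell}\mathbb N$ nearest to $k$. Fix a cutoff $\zeta_0(z)$, equal to $1$ for $|z|\le2r_0$ and supported in $|z|<3r_0$. For $u\in L^2(\Omega)$, restrict $u$ to $\{|x'|<a,\ 0<y<f\}$, extend it oddly in $y$, and set
\[
\mathcal Tu=\zeta_0J^{1/2}e^{-it/h}u^{\rm odd}\in L^2(\T).
\]
Dampings are extended evenly in $y$.

\begin{lemma}\label{unfold}
Let $u\in D(\cA)$, $\|u\|=1$ and $\|(\cA-k^2)u\|\le Ck$. Then $U=\mathcal Tu$ satisfies
\begin{equation}\label{unf}
(X+ihP+ic)U=\tfrac{ih}2\,\mathcal T(\cA-k^2)u+\cR,
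\end{equation}
where $c$ is a real number, $\cR=\cR'+\cR''$, and
\begin{equation}\label{bounds}
\|U\|+h\|\nabla U\|+|c|+h^{-1/4}\|\cR'\|_{H^{-1/4}}+h^{-1}\|\cR''\|_{H^{-1}}\le C'.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\nabla U$ follows from $\langle\cA u,u\rangle\le Ck^2$. The function $u^{\rm odd}$ satisfies the extended equation weakly on the glued space, for $|z|<a$. Indeed, only the odd part of a test function contributes, and that part vanishes on $y=0$ and on the walls. Since $|\nabla t|_g=1$,
\[
\tfrac{ih}2J^{1/2}e^{-it/h}(-\Delta_g-k^2)e^{it/h}J^{-1/2}=X-\tfrac{ih}2J^{1/2}\Delta_gJ^{-1/2}+ic,\qquad c=\tfrac h2(h^{-2}-k^2).
\]
The cutoff $\zeta_0$ commutes with $X$. Hence \eqref{unf} holds with
\[
\cR=h\big(a_1\cdot\nabla\widetilde U+\Div(a_2\widetilde U)+a_3\widetilde U\big).
\]
Here $\widetilde U$ is defined like $U$ with a slightly larger cutoff, $a_1$ is piecewise smooth, and $a_2,a_3$ are bounded. Multiplication by $a_1$ is bounded on $H^{-1/4}$, and $\|\widetilde U\|_{H^{3/4}}\le Ch^{-3/4}$. So the first term can serve as $\cR'$, and the other two as $\cR''$.
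\end{proof}

\section{Non-concentration on the periodic ray}\label{S4}

\subsection{Weighted estimates}

On $\T$ put $D=-i\nabla$ and $\Pi_R=(1+R^{-2}|D|^2)^{-1}$. Fix a smooth cutoff $0\le\zeta\le1$, equal to $1$ for $|z|\le r_0/2$ and supported in $|z|<r_0$. We usually omit the index of a sequence. A \emph{model sequence} is a sequence of solutions of
\begin{equation}\label{model}
(X+ihP+ic+\eta)U=\kappa WU+\cR+e,\qquad h\to0,\quad\|e\|\to0,
\end{equation}
for which \eqref{bounds} holds uniformly, $0<\eta\le\kappa\le1$, and $W$ is real, supported in $|z|\le r_0/2$, with $\|W\|_{\mathfrak m}$ bounded. We call it \emph{unscarred} if
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\|\Pi_{\delta/h}\zeta U\|=0.
\]
By Lemma \ref{unfold}, a quasimode sequence gives a model sequence with $W=0$ and $\eta=\kappa=h$, since $hU$ can be included in $\cR$. We call the quasimode sequence unscarred if $U=\mathcal Tu$ is.

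We use two sequences of frequency scales, subject to
\begin{equation}\label{scales}
\sigma\to\infty,\quad\sigma\le R,\quad hR\to0,\quad\|e\|\le h\sigma,\quad R^{-7/4}\|\Pi_RU\|_{H^{7/4}}\to0.
\end{equation}
Suppose that $U$ has a semiclassical measure $\mu_U$ at scale $h$, as it does along a subsequence. Then the last condition holds whenever $hR\to0$ slowly enough. Indeed, for $R=\delta/h$ the square of that quantity tends to $\int|\xi/\delta|^{7/2}(1+|\xi/\delta|^2)^{-2}\df\mu_U$, which tends to $0$ with $\delta$.

For $0<s\le1/16$, possibly depending on $n$, define the Fourier multipliers
\[
E=\Big(\frac{|D|^2+R^2}{|D|^2+\sigma^2}\Big)^{s/2},\qquad b=\Big(\frac1{|D|^2+\sigma^2}-\frac1{|D|^2+R^2}\Big)^{1/2}.
\]
Their symbols satisfy $\nabla\log E=-s\xi b^2$. Put
\[
v=E\Pi_RU,\qquad\cN=1+\|v\|^2,\qquad B=-\sum_{i,j}(\partial_iY_j)D_iD_jb^2.
\]
The indices run over all $N$ variables, the $t$-component of $Y$ being zero. The operator $B$ is uniformly bounded on $L^2$.

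For a fixed smooth $\varphi$, the operator $[E,\varphi]E^{-1}$ has norm $O(1/\sigma)$. So do the commutators of $\varphi$ with $\Pi_\sigma$, $\Pi_R$ and $D_jb$. This follows from Schur's test in the Fourier basis, because $E(\xi)/E(\xi')-1=O(\langle\xi-\xi'\rangle^2/\sigma)$ and the other symbols have Lipschitz constant $O(1/\sigma)$. Also $E(1-\Pi_R)\le1$ and $|D|E\Pi_R\le CR$. Therefore
\begin{equation}\label{easy}
\|EU-v\|\le C,\qquad h\|\nabla v\|\to0,\qquad\|E\Pi_R\varphi U-\varphi v\|=o(\cN^{1/2}).
\end{equation}

\begin{lemma}\label{weighted}
Assume \eqref{scales}. Then $\|(X+ihP)v\|\le C\cN^{1/2}$. Let $\varphi$ and $\zeta_1$ be fixed real smooth functions with $0\le\zeta_1\le1$ and $\zeta_1W=W$. Then
\begin{equation}\label{local}
\Big|\big\langle(2\eta\varphi^2-Z(\varphi^2))v,v\big\rangle+2s\re\langle Bv,\varphi^2v\rangle\Big|\le C_1\kappa\big(\|\varphi\zeta_1v\|^2+\|\varphi\|_\infty^2\big)+o(\cN).
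\end{equation}
Moreover,
\begin{equation}\label{global}
\eta\|v\|^2+s\re\langle Bv,v\rangle\le C_1\kappa\big(\|\zeta v\|^2+1\big)+o\big((s+\kappa)\cN\big).
\end{equation}
The constant $C_1$ depends only on the bounds in the definition of a model sequence.
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $G=(1+R/(\sigma+|D|))^{1/4}$ and $U'=\Pi_RU$. We claim that
\begin{equation}\label{low}
(X+ihP+ic+\eta)U'=\kappa\Pi_RWU+\widetilde\cR,\qquad\|G\widetilde\cR\|\to0.
\end{equation}
We have $G\Pi_R\le CR^j\langle D\rangle^{-j}$ for $j=1/4$ and $j=1$. Hence
\[
\|G\Pi_R\cR\|\le C(hR)^{1/4},\qquad\|G\Pi_Re\|\le C(R/\sigma)^{1/4}h\sigma\le ChR.
\]
For an operator $T$ we have $[\Pi_R,T]=R^{-2}\Pi_R[T,|D|^2]\Pi_R$. Since $[X,|D|^2]$ has order two and smooth coefficients,
\[
\|G[\Pi_R,X]U\|\le CR^{-7/4}\|\Pi_RU\|_{H^{7/4}}\to0.
\]
The coefficients of $P$ are Lipschitz, so integration by parts gives
\[
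|\langle[P,|D|^2]f_1,f_2\rangle|\le C\big(\|\nabla f_1\|\,\|\nabla^2f_2\|+\|\nabla^2f_1\|\,\|\nabla f_2\|\big).
\]
It follows, for every $\tau\ge1$, that
\begin{equation}\label{PiP}
|\langle[\Pi_\tau,P]f_1,f_2\rangle|\le C\tau\|f_1\|\,\|\min(1,|D|/\tau)f_2\|.
\end{equation}
As $G\min(1,|D|/R)\le C$, we get $h\|G[\Pi_R,P]U\|\le ChR$. This proves \eqref{low}.

\emph{Step 2.} We commute \eqref{low} with $E$. The Stieltjes representation
\[
E=1+\frac{2\sin(\pi s/2)}\pi\int_\sigma^R\Big(\frac{R^2-\tau^2}{\tau^2-\sigma^2}\Big)^{s/2}\Pi_\tau\frac{\df\tau}\tau
\]
and \eqref{PiP} give
\[
\|[E,P]\|\le Cs\int_\sigma^RR^s(\tau-\sigma)^{-s}\df\tau\le CsR.
\]
The Fourier matrix of $[E,X]E^{-1}$ is
\[
\Big(\frac{E(\xi)}{E(\xi')}-1\Big)\,i\widehat Y(\xi-\xi')\cdot\frac{\xi+\xi'}2.
\]
Since $|\nabla^2E(\xi)|\le CsE(\xi)(\sigma+|\xi|)^{-2}$, Taylor's formula and Peetre's inequality give
\[
\frac{E(\xi)}{E(\xi')}-1=-s\,b(\xi')^2\,\xi'\cdot(\xi-\xi')+O\Big(\frac{s\langle\xi-\xi'\rangle^5}{(\sigma+|\xi'|)^2}\Big).
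\]
By Schur's test, $[E,X]E^{-1}=sB+O(s/\sigma)$ in operator norm. Thus, in $L^2$,
\begin{equation}\label{veq}
(X+ihP+ic+\eta+sB)v=\kappa\Pi_REWU+E\widetilde\cR+o(s\cN^{1/2}).
\end{equation}
Here $\|E\widetilde\cR\|\le C\|G\widetilde\cR\|\to0$.

\emph{Step 3.} We estimate the damping term. Multiplication by $W$ is bounded for the norms $\|f_1\|$ and $\|(\sigma+|D|)^{1/4}f_1\|$, uniformly in $\sigma$. By interpolation and duality, it is uniformly bounded for $\|(\sigma+|D|)^{-s}f_1\|$. The symbol $E$ is comparable to $1+R^s(\sigma+|\xi|)^{-s}$, so $\|EWf_1\|\le C\|Ef_1\|$. With \eqref{easy} and \eqref{veq}, this proves the first assertion. Now write $\varphi^2W=(\varphi\zeta_1)W(\varphi\zeta_1)$ and commute the smooth factors with $E$ and $\Pi_R$. We obtain
\begin{align*}
|\langle\Pi_REWU,\varphi^2v\rangle|&\le C\|\varphi\zeta_1EU\|\,\|\varphi\zeta_1v\|+o(\cN)\\
&\le C\big(\|\varphi\zeta_1v\|^2+\|\varphi\|_\infty^2\big)+o(\cN).
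\end{align*}

\emph{Step 4.} Pair \eqref{veq} with $\varphi^2v$ and take real parts. The term $X$ contributes $-\frac12\langle Z(\varphi^2)v,v\rangle$. The term $ihP$ contributes $O(h\|\nabla v\|\,\|v\|)=o(\cN)$. This gives \eqref{local}.

For $\varphi=1$ both contributions vanish. To obtain \eqref{global}, it remains to estimate
\[
\re\langle E\widetilde\cR,v\rangle=\re\langle\widetilde\cR,U'\rangle+\re\langle(E^2-1)\widetilde\cR,U'\rangle.
\]
Pairing \eqref{low} with $U'$ shows that the first term is at most $C\kappa$ in modulus. Next, $E^{1/s}\le CG^4$ and $s\le1/16$, so $0\le E^2-1\le2E^2\log E\le CsG$. The second term is therefore $o(s)$.
\end{proof}

The key point of \eqref{global} is that it can be divided by $s$ even when $s\to0$.

\begin{proposition}\label{noscar}
Consider a model sequence with $\kappa\to0$ and $\eta\ge\theta\kappa$ for a fixed $\theta>0$. It is unscarred in each of the following cases:

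\textup{(a)} $e=0$;

\textup{(b)} there is a sequence $\sigma\to\infty$ with $h\sigma\to0$, $\|e\|\le h\sigma$ and $(h\sigma)^{-\sqrt\kappa}\|\Pi_\sigma\zeta U\|\to0$.
\end{proposition}

\begin{proof}
Suppose not. Recall that $\|\Pi_R\zeta U\|$ increases with $R$. Passing to a subsequence and letting $hR\to0$ slowly, we can arrange that $R\to\infty$, that the last condition of \eqref{scales} holds, and that
\begin{equation}\label{contra}
\|\Pi_R\zeta U\|\ge m_0>0.
\end{equation}
In case (b) we also arrange that $R\ge\sigma$. In case (a) take, for now, any $\sigma\to\infty$ with $\sigma\le R$ and $\kappa\log\sigma\to0$. Fix a large $M$, and put $s=M\kappa$ and $\hat v=\cN^{-1/2}v$. After a further extraction, $|\hat v|^2$ converges weakly to a measure $\nu$ on $\T$, and $\cN\to\cN_\infty\in[1,\infty]$.

\emph{Step 1: the support of $\nu$.} Since $\eta,\kappa,s\to0$, \eqref{local} shows that $\nu$ is invariant under the flow of $Z$. By \eqref{lyap}, it is supported in $\cK$. Its restriction to $\gamma$ is a multiple of $\mathrm dt$.

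\emph{Step 2: low frequencies.} We claim that we can achieve
\begin{equation}\label{LF}
\|\Pi_\sigma\zeta\hat v\|\to0.
\end{equation}
In case (b), this follows from \eqref{easy} and $E\le(R/\sigma)^s\le(h\sigma)^{-\sqrt\kappa}$, valid for large $n$. In case (a), the functions $\zeta\hat v$ concentrate on the null set $\gamma$, so they converge weakly to $0$. Hence $\|\Pi_{\sigma'}\zeta\hat v\|\to0$ if $\sigma'\le\sigma$ tends to infinity slowly enough. Replacing $\sigma$ by $\sigma'$ multiplies the symbol $E$ by a factor between $1$ and $\sigma^s$, and $\sigma^s\to1$. This changes $\hat v$ by $o(1)$ in $L^2$, and does not change $\nu$ or $\cN_\infty$. So \eqref{LF} holds with $\sigma'$ in place of $\sigma$.

\emph{Step 3: the limit of the commutator.} We use the identity
\[
1-|D_z|^2b^2=\Pi_\sigma+(1-\Pi_R)+D_t^2b^2.
\]
Each term on the right, applied to $\zeta\hat v$, tends to $0$. For the first, this is \eqref{LF}. For the second, use $(1-\Pi_R)E\le(|D|/R)^{7/4}$ and \eqref{scales}. For the third, $b\le1/\sigma$ and $b|D|\le1$, so Lemma \ref{weighted} and \eqref{easy} give
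\[
\|bX\hat v\|\le C/\sigma+Ch\|\nabla\hat v\|\to0.
\]
Also $\|Y\hat v\|\to0$, since $Y=0$ on $\cK$. As $\partial_t\hat v=X\hat v-\Div_z(Y\hat v)+\frac12(\Div_zY)\hat v$, we get $\|bD_t\hat v\|\to0$, as required.

By \eqref{Y}, the matrix $(\partial_iY_j)$ agrees on $\cK$ with $-\Lambda\zeta^2$ times the projection onto the $z$ variables. Consequently,
\[
\langle B\hat v,\hat v\rangle=\big\langle|D_z|^2b^2\zeta\hat v,\Lambda\zeta\hat v\big\rangle+o(1)\to\overline\Lambda\,\nu(\gamma).
\]

\emph{Step 4.} Divide \eqref{global} by $s\cN$ and pass to the limit:
\[
\frac\theta M\nu(\T)+\overline\Lambda\,\nu(\gamma)\le\frac{C_1}M\Big(\nu(\gamma)+\frac1{\cN_\infty}\Big).
\]
Take $M\ge2C_1/\overline\Lambda$. If $\cN_\infty=\infty$, then $\nu(\T)=1$, and this inequality is impossible. So $\cN_\infty$ is finite. By \eqref{easy} and $E\ge1$,
\[
\limsup\|\Pi_R\zeta U\|^2\le\lim\|\zeta v\|^2=\cN_\infty\nu(\gamma)\le\frac{2C_1}{M\overline\Lambda}.
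\]
For large $M$, this contradicts \eqref{contra}.
\end{proof}

Case (a) will exclude eigenvalues. To bound the resolvent we shall need case (b), whose hypothesis comes from the next lemma.

\begin{lemma}\label{apriori}
Consider a model sequence in which $\kappa$ and $W$ are fixed, $W$ vanishes near $\gamma$, and $\eta\to\eta_0>0$. If $U$ has a semiclassical measure $\mu_U$, then $\int|\xi|^{-1/8}\df\mu_U<\infty$. In particular, $\limsup\|\Pi_{\delta/h}\zeta U\|\le C\delta^{1/16}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Suppose the integral is infinite, and take $s=1/16$. For $R=\delta/h$ and $\sigma=\delta'/h$ with $\delta'<\delta$,
\[
\lim_n\|v\|^2=\int\Big(\frac{|\xi|^2+\delta^2}{|\xi|^2+\delta'^2}\Big)^{1/16}\big(1+|\xi/\delta|^2\big)^{-2}\df\mu_U.
\]
This tends to infinity as $\delta'\to0$. A diagonal choice gives a subsequence and scales satisfying \eqref{scales}, with $\cN\to\infty$. Let the probability measure $\nu$ be a weak limit of $|v|^2/\cN$.

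Choose $\zeta_1$ vanishing on $\cK$, with $\zeta_1W=W$. Let $\Lambda_+$ be the positive part of the largest eigenvalue of the symmetric part of $(\partial_iY_j)$. By \eqref{Y}, it vanishes on $\cK$. The operators $D_jb$ commute asymptotically with smooth functions, and $\sum_jD_j^2b^2\le1$. Hence every weak limit of $\sum_j|D_jbv|^2/\cN$ is at most $\nu$, and
\[
\limsup\big(-\re\langle Bv,\varphi^2v\rangle/\cN\big)\le\int\Lambda_+\varphi^2\df\nu.
\]
Using $\varphi^2=e^{M\Theta}$ in \eqref{local}, we get
\[
\int\big(2\eta_0-MZ\Theta-2s\Lambda_+-C_1\kappa\zeta_1^2\big)e^{M\Theta}\df\nu\le0.
\]
By \eqref{lyap} and compactness, the integrand is positive everywhere when $M$ is large. This is a contradiction. The last assertion follows from $(1+|\xi/\delta|^2)^{-2}\le|\xi/\delta|^{-1/8}$.
\end{proof}

\subsection{Mass in small balls and the spectral gap}

A wave concentrated on the periodic ray has mass about $d/\ell$ in $B_d$. The constant $C_*$ in the next bound does not depend on $\ell$.

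\begin{proposition}\label{mass}
There is $d_0>0$ with the following property for all $0<d\le d_0$. Every normalized eigenfunction $u$ of $\cA$ satisfies $\int_{B_d}|u|^2\le C_*d$. Every unscarred quasimode sequence satisfies $\limsup\int_{B_d}|u_n|^2\le C_*d$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that for each $\e_0>0$ there is $\delta>0$ such that
\begin{equation}\label{uniform}
\limsup\|\Pi_{\delta/h}\zeta U\|\le\e_0
\end{equation}
for all unscarred quasimode sequences. Otherwise, for each $j$ some such sequence violates \eqref{uniform} with $\delta=1/j$. For that sequence choose $\delta_j\le1/j$ with $\limsup\|\Pi_{\delta_j/h}\zeta U\|<1/j$. Then choose one of its terms with
\[
h\le\delta_j/j,\quad\|(\cA-k^2)u\|\le k/j,\quad\|e\|\le\delta_j,\quad\|\Pi_{\delta_j/h}\zeta U\|<1/j,\quad\|\Pi_{1/(jh)}\zeta U\|>\e_0.
\]
These terms form a model sequence with $\eta=\kappa=h$. It satisfies Proposition \ref{noscar}(b) with $\sigma=\delta_j/h$, because $(h\sigma)^{-\sqrt h}\le h^{-\sqrt h}\to1$. So it is unscarred. This contradicts the last displayed inequality.

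\emph{Step 2.} Let $\mu$ be a semiclassical measure of an unscarred quasimode sequence. Away from the mirrors, $\mathcal T$ consists of a smooth unitary change of variables, a cutoff and a frequency shift by $\mathrm dt/h$. The two halves of $\gamma$, at frequency zero, correspond to the two directions of travel on the periodic ray. Apply \eqref{uniform} with $4\e_0^2=\ell/L$. We obtain an open neighborhood $\mathcal U$ of $\{(0,y;\pm e_N)\colon0<y<2\ell\}$, independent of the sequence, such that $\mu(\mathcal U)\le\ell/L$.

Choose small open caps $\mathcal C_0$ around $\pm e_N$ such that, for small $r$, the trajectories from $\overline B_r\times\mathcal C_0$ stay in $\mathcal U$ for the time $\ell/2$. The images of this set at the times $0,3r,6r,\dots\le\ell/2$ are disjoint. By invariance,
\[
\mu(\overline B_r\times\mathcal C_0)\le\frac{6r}\ell\mu(\mathcal U)\le\frac{6r}L.
\]
The remaining directions are covered by two compact sets $\mathcal C_+$ and $\mathcal C_-$, on which the property in Lemma \ref{rays} holds forward and backward in time, respectively. For small $r$, the corresponding trajectories from $\overline B_r\times\mathcal C_\pm$ reflect transversally and avoid $\overline B_r$ during the time $(2r,L]$. The same disjointness argument gives $\mu(\overline B_r\times\mathcal C_\pm)\le3r/L$. Thus $\mu(\overline B_r\times\mathbb S^{N-1})\le12r/L$ for all $r\le2r_1$, where $r_1>0$ is independent of the sequence. By Lemma \ref{ball},
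\begin{equation}\label{small}
\limsup_n\ \sup_{d\le r_1}\frac1d\int_{B_d}|u_n|^2\le\frac{24C_N}L<C_*.
\end{equation}

\emph{Step 3.} Eigenfunctions whose eigenvalues tend to infinity are unscarred, by Proposition \ref{noscar}(a). So \eqref{small} gives the required bound, for $d\le r_1$, for all eigenfunctions above some fixed eigenvalue. The others lie in a finite-dimensional space and have mass $O(d^N)$ in $B_d$. Since $N\ge2$, it suffices to take $d_0\le r_1$ small.
\end{proof}

We also take $d_0$ so small that both copies of $\overline B_{d_0}$ in $\T$ lie in $|z|<r_0/2$, away from the mirrors.

\begin{proposition}\label{gap}
Fix $0<d\le d_0$ and $M_0\ge1$. There is $\kappa_0>0$ with the following property. Let $V=K-\kappa\chi$, where $0<\kappa\le\kappa_0$, $\kappa\le K\le M_0$, $0\le\chi\le1_{B_d}$ and $\|\chi\|_{\mathfrak m}\le M_0$. Put $\tau_0=K/2-C_*d\kappa$.

\textup{(i)} There is no nonreal eigenvalue with $\re\lambda\ge-\tau_0$.

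\textup{(ii)} If $\chi$ vanishes near the axis $\{x'=0\}$, then the inequality in \eqref{res} holds, for some $c>0$, when $-\tau_0\le\re\lambda\le1$ and $|\im\lambda|$ is large.
\end{proposition}

\begin{proof}
By complex conjugation, we may write $\lambda=-K/2+\eta-ik$ with $k>0$ and $\eta\ge C_*d\kappa$. For bounded $\eta$ and $\|u\|=1$,
\begin{gather}
Q_V(\lambda)=\cA-k^2-ik(2\eta-\kappa\chi)+O_{L^\infty}(1),\label{Q}\\
\im\langle Q_V(\lambda)u,u\rangle=-k\Big(2\eta-\kappa\int\chi|u|^2\Big).\label{imag}
\end{gather}
By \eqref{Q} and Lemma \ref{unfold}, if $\|Q_V(\lambda)u\|\le k$ and $k$ is large, then $U=\mathcal Tu$ solves \eqref{model} with $W=\chi/2$ and $e=\frac{ih}2\mathcal TQ_V(\lambda)u$. The bounds depend only on $M_0$ and $\Omega$.

Suppose (i) fails for a sequence $\kappa\to0$, with normalized $u\in\ker Q_V(\lambda)$. By \eqref{imag}, $\eta\le\kappa/2$ and $\int_{B_d}|u|^2\ge2C_*d$. If $k$ is bounded along a subsequence, then $\cA u=(k^2+K^2/4)u+o(1)$ along it. A further subsequence converges in $L^2$ to an eigenfunction of $\cA$, contrary to Proposition \ref{mass}. If $k\to\infty$, the $u$ form a quasimode sequence. It is unscarred by Proposition \ref{noscar}(a), with $\theta=C_*d$. This also contradicts Proposition \ref{mass}.

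Suppose (ii) fails for dampings $V_j$ with $\kappa_j\to0$. For each $j$ there is a normalized sequence $u$ with $k\to\infty$ and $\|Q_{V_j}(\lambda)u\|=o(k)$. We may assume that $\eta$ converges and that $U$ has a semiclassical measure. By \eqref{imag}, eventually
\begin{equation}\label{big}
\eta\le\kappa_j,\qquad\int_{B_d}|u|^2\ge\tfrac32C_*d.
\end{equation}
Lemma \ref{apriori} applies to this sequence. Since $\sqrt{\kappa_j}<1/16$ for large $j$, we can choose $\delta_j\le1/j$ with $\delta_j^{-\sqrt{\kappa_j}}\limsup\|\Pi_{\delta_j/h}\zeta U\|<1/j$. Now choose one term that satisfies this last bound, \eqref{big}, and
\[
h\le\delta_j/j,\qquad\|e\|\le\delta_j,\qquad\|Q_{V_j}(\lambda)u\|\le k/j.
\]
As $j\to\infty$, these terms form a quasimode sequence. It is unscarred by Proposition \ref{noscar}(b), with $\sigma=\delta_j/h$. So \eqref{big} contradicts Proposition \ref{mass}.
\end{proof}

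\section{Nonexistence of the optimal potential}\label{S5}

We first record the effect of the periodic ray when it is not fully damped. For smooth dampings such bounds are classical \cite{Le}.

\begin{lemma}\label{beam}
Let $V=K-\kappa1_{\mathcal D}\ge0$ with $\kappa>0$. Suppose that $\mathcal D\subset B_{d_0}$ is open, that $\partial\mathcal D$ meets the axis in finitely many points, and that $\mathcal D$ meets the axis in a set of length $l$. Then
\[
\omega(V)\le\frac K2-\frac{\kappa l}{4\ell}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the even extension of $1_{\mathcal D}$ to $\T$. The number $\eta=\kappa l/(4\ell)$ is the mean of $\frac\kappa2\chi(t,0)$. So there is a periodic Lipschitz function $I(t)$ with $I'=\frac\kappa2\chi(t,0)-\eta$. For a nonzero $\varphi\in C_0^\infty(-2,-1)$, put
\[
U_j=e^{I(t)}|z|^{-(N-1)/2}\varphi\big(j^{-1}\log|z|\big).
\]
Then $\|U_j\|^2$ is comparable to $j$. By \eqref{Y}, $X|z|^{-(N-1)/2}=O(|z|)\,|z|^{-(N-1)/2}$ and $Z\log|z|=O(1)$. For $|z|\le e^{-j}$, we have $\chi(t,z)=\chi(t,0)$ outside a set of $t$ whose measure tends to $0$. Hence $\|(X+\eta-\frac\kappa2\chi)U_j\|=o(\|U_j\|)$. After smoothing, we obtain for each $\delta>0$ a function $U\in C^\infty(\T)$, supported near $\gamma$, with
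\[
\|U\|=1,\qquad\|(X+\eta-\tfrac\kappa2\chi)U\|\le\delta.
\]
For $k\in\frac\pi{2\ell}\mathbb N$, the function $\Psi=e^{ikt}J^{-1/2}U$ is smooth on $\mathcal G$ and takes equal values at glued points. So $u=\Psi(x',y)-\Psi(x',-y)$, restricted to $0<y<f$ and extended by zero, belongs to $D(\cA)$. By nonstationary phase, $\|u\|\to1$ as $k\to\infty$. For $\lambda=-K/2+\eta-ik$, \eqref{Q} and the computation in Lemma \ref{unfold} give $\|Q_V(\lambda)u\|\le4\delta k+O(1)$. Thus the resolvent is not bounded on the line $\re\lambda=-K/2+\eta$, which proves the lemma.
\end{proof}

By Lemma \ref{place} and Taylor's formula, we can fix $d\le d_0$ and $t_1<t_2$ such that
\begin{equation}\label{levels}
\sup_{\Omega\setminus B_{d/2}}\phi_\Omega<t_1<t_2<\min_{\overline B_{d/\Gamma}}\phi_\Omega,
\end{equation}
and such that the radial derivative of $\phi_\Omega$ about $p$ is negative on $\overline B_d\setminus\{p\}$. Volumes are measured with the original measure $\mathrm dx$. Fix a nontrivial compact interval
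\[
\mathcal I\subset\big(|\{\phi_\Omega>t_2\}|,\ |\{\phi_\Omega>t_1\}|\big),
\]
and put $\mathcal X_m=\{\chi\colon0\le\chi\le1,\ \int_\Omega\chi\df x=m\}$. The following auxiliary problem is of a classical type; see \cite{Eg}.

\begin{lemma}\label{aux}
There are $q_0,M_1>0$ such that, for $0<q\le q_0$ and $m\in\mathcal I$, the lowest eigenvalue $\lambda_1(\cA+q\chi)$ has a unique maximizer $\chi^*=1_{\mathcal D}$ in $\mathcal X_m$. The set $\mathcal D$ is open, $B_{d/\Gamma}\subset\mathcal D\subset B_{d/2}$, and $\partial\mathcal D$ meets the axis in two points. Moreover, there are $\chi_j\in\mathcal X_m$, supported in $B_d$ and vanishing near the axis, with $\chi_j\to\chi^*$ in $L^1$. The norms $\|\chi^*\|_{\mathfrak m}$ and $\|\chi_j\|_{\mathfrak m}$ are at most $M_1$.
\end{lemma}

\begin{proof}
The functional is concave. By the compact embedding it is weak-star continuous, so it has a maximizer $\chi^*$. Let $\phi$ be the corresponding positive normalized eigenfunction. The eigenvalue is simple, so the first-order condition says that $\chi^*$ maximizes $\int\chi\phi^2\df x$ over $\mathcal X_m$.

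By Lemma \ref{ground}, for small $q$ the function $\phi$ satisfies \eqref{levels}. On $\overline B_d\setminus B_{d/\Gamma}$, its gradient is uniformly bounded and its radial derivative is uniformly negative. So, for $t_1\le t\le t_2$, the set $\{\phi=t\}$ is a uniformly Lipschitz radial graph, and $\{\phi>t\}$ is a uniformly bi-Lipschitz image of a ball. The volume of $\{\phi>t\}$ is continuous and strictly decreasing in $t$. For small $q$ it equals $m$ at some $t_*\in(t_1,t_2)$. The bathtub principle gives $\chi^*=1_{\{\phi>t_*\}}$. Thus every maximizer is an indicator function. The average of two maximizers is a maximizer, so there is only one.

Finally, for large $j$ let $\chi_j$ be the indicator of $\{\phi>t_j\}\cap\{|x_1|>1/j\}$, with $t_j\to t_*$ chosen to restore the volume $m$. The multiplier bounds follow from the facts recalled in Section \ref{S2}.
\end{proof}

We can now prove the main result.

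\begin{theorem}[Nonexistence of an optimal potential]\label{main}
Let $N\ge2$ and $\alpha\in[0,1)$, and let $\Omega_0$ be a domain satisfying \textup{(M)}. There are two disjoint smooth compact sets $O_1,O_2\subset\Omega_0$, diffeomorphic to closed balls and of arbitrarily small diameter, and a nonempty open set of triples $0<H<\beta<K$, for which the following holds in $\Omega=\Omega_0\setminus(O_1\cup O_2)$.

\textup{(i)} No $V\in\cS(H,K;\beta)$ attains $\omega_*=\sup_{\cS(H,K;\beta)}\omega$.

\textup{(ii)} The spectral gap has a unique maximizer $V^*$ in $\cS(H,K;\beta)$. It takes only the values $H$ and $K$, and $\omega(V^*)<\omega_*=\osp(V^*)$.

\textup{(iii)} If $V_n\in\cS(H,K;\beta)$ and $\omega(V_n)\to\omega_*$, then $V_n\to V^*$ in $L^1(\Omega)$.
\end{theorem}

By Remark \ref{examples}, for every $N\ge2$ and $\alpha\in[0,1)$ the domain can be chosen smooth, with a flat boundary portion on $\{x_N=0\}$. For $\alpha=0$, $\Omega_0$ can be any convex domain.

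\begin{proof}
Take the domain of Section \ref{S3}. We parametrize the constraints by
\[
H=K-\kappa,\qquad\beta=K-\kappa m/|\Omega|,
\]
so that $\cS(H,K;\beta)=\{K-\kappa\chi\colon\chi\in\mathcal X_m\}$. We consider $\sqrt{\lambda_1}<K<3\sqrt{\lambda_1}$, $m$ in the interior of $\mathcal I$, and $0<\kappa<\kappa_1$. Here $\kappa_1$ is so small that $H>0$, that Lemma \ref{aux} applies for $q\le K\kappa/2$, and that Proposition \ref{gap} applies with $M_0=1+M_1+3\sqrt{\lambda_1}$. It will be decreased in Step 1.

\emph{Step 1: the parameters.} For $V=K-\kappa\chi$, the lowest eigenvalue of $Q_V(-\tau)$ is
\[
\cE(\tau,\chi)=\lambda_1(\cA+\tau\kappa\chi)-\tau K+\tau^2.
\]
Put $\tau_0=K/2-C_*d\kappa$ and $\tau_1=K/2-2C_*d\kappa$. For small $\kappa_1$, these numbers are positive. Suppose that $\chi$ is supported in $B_d$ and that $0\le\tau\le\tau_0$. By Lemma \ref{ground} and Proposition \ref{mass}, for small $\kappa_1$ the corresponding normalized eigenfunction $\phi$ satisfies $\int_{B_d}\phi^2\df x\le\frac32C_*d$. Hence
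\begin{equation}\label{mono}
\partial_\tau\cE(\tau,\chi)=\kappa\int\chi\phi^2\df x-K+2\tau\le-\tfrac12C_*d\kappa.
\end{equation}
Let $\cE^*(\tau)=\max_{\chi\in\mathcal X_m}\cE(\tau,\chi)$. It is continuous in $(\tau,K,\kappa,m)$. By Lemma \ref{aux} and \eqref{mono}, it is strictly decreasing on $[\tau_1,\tau_0]$. We select the open set of parameters for which
\[
\cE^*(\tau_1)>0>\cE^*(\tau_0).
\]
This set is not empty. Indeed, $\cE^*(\frac12(\tau_0+\tau_1))=\lambda_1-K^2/4+O(\kappa)$, so for small $\kappa$ this quantity vanishes for some $K$ in the allowed range.

Fix such parameters. Let $\tau_*\in(\tau_1,\tau_0)$ be the zero of $\cE^*$. Let $\chi^*$ and $\chi_j$ be given by Lemma \ref{aux} with $q=\tau_*\kappa$, and put $V^*=K-\kappa\chi^*$ and $V_j=K-\kappa\chi_j$.

\emph{Step 2: all other dampings.} If $\chi\in\mathcal X_m$ and $\chi\ne\chi^*$, then $\cE(\tau_*,\chi)<0<\cE(0,\chi)$. So there is a real eigenvalue in $(-\tau_*,0)$, and
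\begin{equation}\label{others}
\omega(V)\le\osp(V)<\tau_*\quad\text{for all admissible }V\ne V^*.
\end{equation}

\emph{Step 3: the damping $V^*$.} The number $-\tau_*$ is an eigenvalue for $V^*$. By \eqref{mono}, there is no larger real eigenvalue. By Proposition \ref{gap}(i), all nonreal eigenvalues satisfy $\re\lambda<-\tau_0$. Thus $\osp(V^*)=\tau_*$. On the other hand, Lemma \ref{beam} applies with $l\ge2d/\Gamma$. By \eqref{constants},
\begin{equation}\label{star}
\omega(V^*)\le\frac K2-\frac{\kappa d}{2\Gamma\ell}<\tau_1<\tau_*.
\end{equation}

\emph{Step 4: a maximizing sequence.} Let $0<\tau<\tau_*$. Since $\cE(\tau_*,\chi_j)\to0$, \eqref{mono} shows that $\cE(\cdot,\chi_j)>0$ on $[0,\tau]$ for large $j$. So $V_j$ has no real eigenvalue in $[-\tau,+\infty)$. By Proposition \ref{gap}, it has no nonreal eigenvalue with $\re\lambda\ge-\tau$, and the inequality in \eqref{res} holds for large $|\im\lambda|$. On the remaining compact part of the strip, $Q_{V_j}(\lambda)^{-1}$ exists and is bounded. Lemma \ref{GP} gives $\omega(V_j)>\tau$. Hence $\omega_*=\tau_*$. Together with \eqref{others} and \eqref{star}, this proves (i) and (ii).

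\emph{Step 5: convergence.} Let $\omega(K-\kappa\chi_n)\to\tau_*$ with $\chi_n\in\mathcal X_m$, and let $\chi$ be a weak-star limit point. For each $0<\tau<\tau_*$, we have $\cE(\tau,\chi_n)>0$ for large $n$. Therefore $\cE(\tau_*,\chi)\ge0$, and so $\chi=\chi^*$. For functions with values in $[0,1]$, weak-star convergence to an indicator function implies convergence in $L^1$. This proves (iii).
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $V_T$ minimize $\|S_V(T)\|$ over $\cS(H,K;\beta)$, and let $V^{C_0}$ maximize $\omega_{C_0}$ over this class. Then $V_T\to V^*$ as $T\to\infty$ and $V^{C_0}\to V^*$ as $C_0\to\infty$, in $L^1(\Omega)$. Their decay rates tend to $\omega_*>\omega(V^*)$.
\end{corollary}

\begin{proof}
For every admissible $V$, \eqref{rate} gives
\[
\omega(V_T)\ge-T^{-1}\log\|S_{V_T}(T)\|\ge-T^{-1}\log\|S_V(T)\|\to\omega(V).
\]
Similarly, $\omega(V^{C_0})\ge\omega_{C_0}(V^{C_0})\ge\omega_{C_0}(V)\to\omega(V)$. Both families are therefore maximizing, and Theorem \ref{main}(iii) applies.
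\end{proof}

\section{Conclusion}

In dimension two and higher, convexity and weak-star compactness of the admissible class do not guarantee that an optimal damping exists, either for the classical wave equation or for its weakly degenerate version. In the examples above, finite-time optimization, optimization with a fixed prefactor and spectral optimization all lead to the same bang-bang profile. That profile is not optimal on the infinite horizon. The construction uses an exact connection between a hyperbolic ray and a neutral family of rays. It leaves open whether an optimal damping exists for generic domains, or for convex domains without holes.

\end{document}
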